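Claude

*Autonomous unpublished manuscript*

LETTER

# Lower and Upper Bounds on the Number of Monomial Sets Required to Separate All Dichotomies of $\{-1,1\}^n$

**By a theorem of Oztop, a higher-order neuron can separate any dichotomy of $\{-1,1\}^n$ ($n>1$) with three-quarters of the $2^n$ monomials, provided that the monomials are selected after the dichotomy is seen. This letter asks how far that dependence on the dichotomy can be removed. Let $R(n,\rho)$ be the least number of monomial sets, fixed in advance and each of size at most $\rho2^n$, such that every dichotomy can be separated with one of them. For every $\rho<1$ we prove a lower bound linear in $n$. In particular, $R(n,3/4)>n/32$, so the three-quarters theorem cannot hold with a bounded number of sets. Conversely, for every fixed $\rho>1/2$ and all sufficiently large $n$, we prove $R(n,\rho)\le n^7$. Thus, for fixed $1/2<\rho<1$, $\Theta(\log n)$ bits of information about a dichotomy are necessary and sufficient for selecting its monomials. The constant $1/2$ cannot be lowered: at any smaller fixed ratio, Cover's counting theorem forces $\Omega(2^n)$ bits.**

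## 1 Introduction

A higher-order neuron outputs the sign of a weighted sum of monomials in its inputs. With all $2^n$ monomials it can realize every dichotomy of $\{-1,1\}^n$, and it is natural to ask how many can be spared. The maximum density $\Pi(n)$ is the least number of monomials that is enough for each dichotomy. Counting gives $\Pi(n)\ge0.11\times2^n$ for large $n$ (see O'Donnell & Servedio, 2008). Gotsman (1989) proved $\Pi(n)\le2^n-2^{n/2}+1$, and O'Donnell and Servedio (2008) proved $\Pi(n)\le(1-1/O(n))2^n$. Oztop (2006) obtained the ratio bound $\Pi(n)\le0.75\times2^n$ for $n>1$ and speculated that the true value is about $2^{n-1}$. A recent paper still lists $3/4$ as the best known ratio ("Minimum-Density Sign Representations," 2026). More is known when a vanishing fraction of the dichotomies may be ignored. In that setting Amano (2010) reached the ratio $0.617$, and Anthony (2026) proved that the monomials of degree at most $\lceil n/2\rceil$ suffice.

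Oztop's proof selects the monomials by row reduction of a matrix built from the truth table. To learn a new dichotomy, the neuron must therefore change both its weights and its set of monomials, which we call its *wiring*. These two kinds of change are analogous to synaptic and structural plasticity (Poirazi & Mel, 2001). Some rewiring is unavoidable, because a monomial, regarded as a dichotomy, cannot be separated without itself. On the other hand, Anthony's single wiring already handles almost every dichotomy. One might therefore hope to strengthen the three-quarters theorem so that a handful of fixed wirings handle all of them.

We show that this is impossible, but that polynomially many wirings suffice. Let $R(n,\rho)$ be the number of wirings required when each has at most $\rho2^n$ monomials. The two main theorems give, for fixed $1/2<\rho<1$ and large $n$,

$$\frac{n}{8\log_2\frac4{1-\rho}}<R(n,\rho)\le n^7. \tag{1.1}$$

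The lower bound holds for all $n$. For fixed $\rho<1/2$, $R(n,\rho)$ is at least doubly exponential in $n$. The ratio $1/2$ suggested by Oztop is thus the point at which the cost of rewiring jumps. We know of no earlier study of $R(n,\rho)$.

**1.1 A Motivating Example.** Let $n$ be even. Let $T_1$ consist of the nonconstant monomials in the first $n/2$ variables and $T_2$ of those in the remaining variables. Every dichotomy $f$ can be separated either without $T_1$ or without $T_2$. Otherwise, by lemma 1 below, there would be nonzero combinations $q_i$ of the monomials in $T_i$ with $fq_i\ge0$, and hence $q_1q_2\ge0$. This is impossible, since $q_1$ and $q_2$ depend on different variables and each takes both signs. So two fixed wirings attain Gotsman's bound.

No pair of wirings does better. Suppose that the omitted sets $T_1,T_2$ have at least $2^{n/2}$ elements each. A monomial lying in both would defeat both wirings, so assume that they are disjoint. The products $m_1m_2$ with $m_i\in T_i$ are then nonconstant, and two of them must coincide, say $m_1m_2=m_1'm_2'$. Exactly one of $m_1+m_1'$ and $m_2-m_2'$ vanishes at each point, so

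$$f=\tfrac12(m_1+m_1')+\tfrac12(m_2-m_2')$$

is a dichotomy. A polynomial with the signs of $f$ has positive inner product with both summands. It therefore uses a monomial from each $T_i$. Section 4 extends this obstruction to linearly many wirings.

## 2 Definitions

Logarithms are to base 2, and $y_+=\max(y,0)$.

**Definition 1.** *We identify $\{-1,1\}^n$ with $\mathbb F_2^n$. The monomials are then the functions $\chi_\gamma(x)=(-1)^{\gamma\cdot x}$, which we identify with their indices $\gamma\in\mathbb F_2^n$. A dichotomy is a function $f:\mathbb F_2^n\to\{-1,1\}$. The mean $\mathbb E_x$ and the norms $\|\cdot\|_p$ refer to the uniform probability measure. The spectral coefficients of a real function $h$ are $\hat h(\gamma)=\mathbb E_xh(x)\chi_\gamma(x)$.*

**Definition 2.** *A wiring is a set $S$ of monomials. Its fan-in is $|S|$, its span is $V(S)$, and $S^c$ is the set of monomials it omits. It solves $f$ if some $p\in V(S)$ satisfies $fp>0$ everywhere.*

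**Definition 3.** *A catalog is a family of wirings such that every dichotomy is solved by at least one member. $R(n,\rho)$ is the least size of a catalog whose members have fan-in at most $\rho2^n$. It is infinite if no such catalog exists.*

**Definition 4.** *Let $W$ be a subspace of $\mathbb F_2^n$, regarded as a cube of its own, and let $S$ be a set of monomials of $W$. The lift of $S$ is the set of monomials of $\mathbb F_2^n$ whose restrictions to $W$ lie in $S$.*

The lift has fan-in $(|S|/|W|)2^n$. Suppose that on each coset $x+W$, the function $y\mapsto p(x+y)$ lies in $V(S)$. Then $p$ is orthogonal, coset by coset, to every monomial outside the lift, so it lies in the span of the lift. Weights can therefore be chosen separately on different cosets.

## 3 Spectral Tools

The first three lemmas are known. Lemma 1 is Gordan's theorem of the alternative, applied to the orthogonal complements $V(S)$ and $V(S^c)$ (cf. Aspnes, Beigel, Furst, & Rudich, 1994).

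**Lemma 1.** *A wiring $S$ fails to solve $f$ if and only if some nonzero $q\in V(S^c)$ satisfies $fq\ge0$ everywhere.*

**Lemma 2** (Guédon, Mendelson, Pajor, & Tomczak-Jaegermann, 2008, theorem 3). *Fix $0<\varepsilon<1$. For all large $n$, there is a set $I$ of at least $(1-\varepsilon)2^n$ monomials such that*

$$\|q\|_2\le C_\varepsilon\sqrt n\,(\log n)^{5/2}\|q\|_1\quad\text{for all }q\in V(I).$$

**Lemma 3** (hypercontractivity; O'Donnell, 2014, chapter 10). *Let $X$ be a polynomial of degree at most $\ell$ in independent two-valued random variables, each value having probability at least $1/4$. Then $(\mathbb EX^4)^{1/4}\le3^\ell(\mathbb EX^2)^{1/2}$.*

The next lemma is a standard sampling argument (cf. Alon & Roichman, 1994). Write $h_W$ for the function obtained by averaging $h$ over each coset of $W$.

**Lemma 4.** *For $1\le m\le n$, there is a list $\mathcal W_m$ of $3n2^m$ subspaces of dimension $m$ such that every real function $h$ satisfies*

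$$\mathbb E_{W\in\mathcal W_m}\|h_W\|_2^2\le(\mathbb E_xh)^2+2^{1-m}\|h\|_2^2 .$$

**Proof.** Draw the subspaces independently and uniformly. A fixed $\gamma\ne0$ lies in $W^\perp$ with probability at most $2^{-m}$. By Chernoff's bound, the probability that this happens for more than $6n$ members of the list is at most $e^{-n}$. Hence there is a list for which every $\gamma\neq0$ lies in $W^\perp$ for at most a fraction $2^{1-m}$ of the members. Now use $\|h_W\|_2^2=\sum_{\gamma\in W^\perp}\hat h(\gamma)^2$. ∎

## 4 First Main Theorem: A Lower Bound on the Number of Wirings

**Theorem 1.** *If $S_1,\dots,S_M$ is a catalog and every $S_i$ omits at least one monomial, then*

$$\sum_{i=1}^M\log\frac{4\cdot2^n}{|S_i^c|}>\frac n8 . \tag{4.1}$$

*Consequently, $R(n,\rho)>n/\big(8\log\frac4{1-\rho}\big)$ for $0<\rho<1$, and $R(n,3/4)>n/32$. Moreover, every catalog of $M$ wirings has a member that omits fewer than $4\cdot2^{(1-1/(8M))n}$ monomials.*

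A single dense set of monomials contains a coset of a large subspace, as one sees by repeatedly intersecting the set with a translate. This argument appears, with credit to Bourgain, in the appendix of Guédon et al. (2008). We run it on all the omitted sets at once. Each intersection doubles their total logarithmic sparsity, and we recover the loss by dividing the sets between two halves of the cube.

For nonempty sets $T_1,\dots,T_M\subseteq\mathbb F_2^n$, call $w=\sum_i\log(2^n/|T_i|)$ their *cost*. For $M\ge2$, put $\psi(M)=\exp(2-2/(M-1))$. This function is increasing, and $1\le\psi(M)<8$.

**Lemma 5.** *Suppose that $M=1$, or that $M\ge2$ and $n\ge\psi(M)(w+2M)$. Then there are nonzero functions $q_i\in V(T_i)$, no two of which are nonzero at the same point.*

**Proof.** We use induction on $M$, the case $M=1$ being trivial. Let $r_i(a)=|T_i\cap(T_i+a)|/2^n$. This is the autocorrelation of the indicator of $T_i$, so its spectral coefficients are nonnegative and its mean is $(|T_i|/2^n)^2$. Multiplying the spectral expansions gives

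$$\mathbb E_a\prod_ir_i(a)\ge2^{-2w}.$$

The point $a=0$ contributes $2^{-n-w}\le2^{-2w-1}$ to this mean. Hence $\prod_ir_i(a)\ge2^{-2w-1}$ for some $a\ne0$. An invertible linear change of coordinates permutes the points and the monomials, so we may take $a$ to be the last unit vector. Define

$$T_i'=\{\gamma\in\mathbb F_2^{n-1}:(\gamma,0)\in T_i\text{ and }(\gamma,1)\in T_i\}.$$

These sets are nonempty. Their individual costs $w_i'=\log(1/r_i(a))$ add up to some $w'\le2w+1$.

Order the sets so that $w_1'\ge\dots\ge w_M'$, and let $j\ge1$ be the least index with $w_1'+\dots+w_j'\ge w'/2$. Then $j\le\lceil M/2\rceil\le M-1$. The first group consists of the first $j$ sets and the second group of the rest. The second group costs at most $w+\frac12$. If $j\ge2$, the first costs at most $\frac j{j-1}(w+\frac12)$, and $2(j-1)\le M-1$ gives

$$\frac j{j-1}\,\psi(j)\le\exp\Big(2-\frac1{j-1}\Big)\le\psi(M).$$

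So if either group has $M''\ge2$ members and cost $w''$, then

$$\psi(M'')(w''+2M'')\le\psi(M)\big(w+\tfrac12+2(M-1)\big)\le n-1.$$

The induction hypothesis thus applies to each group in dimension $n-1$ and supplies functions $q_i'$. Put $q_i=(1+\chi_a)q_i'$ in the first group and $q_i=(1-\chi_a)q_i'$ in the second. Then $q_i\in V(T_i)$, and the two groups are supported on opposite halves of the cube. ∎

**Proof of Theorem 1.** If inequality 4.1 fails, the sets $T_i=S_i^c$ satisfy $n\ge8(w+2M)$, and lemma 5 applies. Let $f$ equal the sign of $q_i$ wherever $q_i\ne0$, and let $f=1$ at any remaining points. Then $fq_i\ge0$ for every $i$. By lemma 1, no $S_i$ solves $f$. ∎

## 5 Approximate Solutions from a Random Wiring

The upper bound starts from the following statement, whose constants do not depend on the dimension.

**Proposition 1.** *For each $0<\varepsilon\le1/4$, there are $c,\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$. Let $f$ be a dichotomy, and let $K$ be a set of monomials such that $|\hat f(\gamma)|\le\beta$ for all $\gamma\notin K$. Let $S$ contain each monomial independently with probability $\frac12+\varepsilon$. Then one can choose $p_S\in V(S\cup K)$ so that*

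$$\mathbb E_S\big\|(1-fp_S)_+\big\|_4^4\le(\log(1/\beta))^{-c}.$$

**5.1 A Fixed-Point Equation.** Put $\sigma=\sqrt{(1-2\varepsilon)/(1+2\varepsilon)}<1$. Let $\xi_\gamma=\sigma$ for $\gamma\in S$ and $\xi_\gamma=-1/\sigma$ otherwise. These variables are independent, have mean 0 and variance 1, and satisfy

$$\xi_\gamma^2=1+\kappa\xi_\gamma,\qquad\kappa=\sigma-1/\sigma. \tag{5.1}$$

Define $\Xi u=\sum_\gamma\xi_\gamma\hat u(\gamma)\chi_\gamma$. Then

$$u+\sigma\,\Xi u\in V(S)\quad\text{for every }u. \tag{5.2}$$

If $\phi(y)>\sigma|y|$ for all $y$, and a function $Z$ satisfies $Z=\Xi(f\phi(Z))$, then $f\phi(Z)+\sigma Z$ lies in $V(S)$ and has the signs of $f$. We solve a version of this equation approximately by iteration.

The iteration is of the message-passing type. Tree expansions for such iterations were developed by Bayati, Lelarge, and Montanari (2015) and by Jones and Pesenti (2024) for matrices with independent entries. Dudeja, Lu, and Sen (2023) treated randomly signed Hadamard matrices. Here the signs $f(x)$ are arbitrary, so we prove the required estimates directly. They follow the principle that small contractions produce gaussian behavior (cf. Nualart & Peccati, 2005).

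Let $G$ denote a standard gaussian variable.

**Lemma 6.** *There are an even polynomial $\phi$ and a number $\mu>0$ such that $\phi(y)\ge\sigma|y|+\mu$ for all real $y$ and $\vartheta:=\mathbb E\phi(G)^2<1$.*

**Proof.** Start from $|y|=\frac2\pi\int_0^\infty(1-\cos\omega y)\,\omega^{-2}d\omega$. For $\omega>\Omega$, replace the cosine by $-1$. For $\omega\le\Omega$, replace it by its Taylor polynomial of degree $4k+2$, which is also a lower bound for it. The result is an even polynomial $P$ with

$$0\le P(y)-|y|\le\frac4{\pi\Omega}+\frac{\Omega^{4k+3}y^{4k+4}}{(4k+4)!}.$$

Since $\mathbb EG^{2j}\le(2j)^j$, taking first $\Omega$ and then $k$ large brings $\mathbb EP(G)^2$ arbitrarily close to 1. Take $\phi=\sigma P+\mu$ with $\mu$ small. ∎

Define the Hermite polynomials $H_k(y;s)$ by $H_0=1$, $H_1=y$, and $H_{k+1}=yH_k-ksH_{k-1}$. Write $\phi=\sum_{k=0}^da_kH_k(\cdot\,;1)$, where $d\ge2$ is the degree of $\phi$. Then $a_1=0$ and $\sum_kk!\,a_k^2=\vartheta$. For $0\le s\le1$, the identity $H_k(y;s)=\mathbb EH_k(y+\sqrt{1-s}\,G;1)$ and Jensen's inequality give

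$$\sum_ka_kH_k(y;s)=\mathbb E\phi(y+\sqrt{1-s}\,G)\ge\sigma|y|+\mu. \tag{5.3}$$

**5.2 Arrays Indexed by Forests.** Let $f_0=\sum_{\gamma\notin K}\hat f(\gamma)\chi_\gamma$ and $\nu=\|f_0\|_2^2\le1$. All trees and forests below are rooted, and no vertex has exactly one child. The one-vertex tree is denoted by $\bullet$, and its vertex counts as a leaf. We write $\lambda(F)$ for the number of leaves of a forest $F$. If $F$ has at least two trees, $[F]$ is the tree obtained by joining their roots to a new root.

A *labeling* $\boldsymbol\gamma$ assigns a monomial $\gamma_v$ to every vertex $v$. Let $\eta_v$ be the sum of the labels of $v$ and its children, and let $r(\boldsymbol\gamma)$ be the sum of the labels of the roots. Define

$$c_F(\boldsymbol\gamma)=\prod_{v\text{ a leaf}}\hat f_0(\eta_v)\prod_{v\text{ not a leaf}}\hat f(\eta_v),\qquad c_{F,x}(\boldsymbol\gamma)=c_F(\boldsymbol\gamma)\,\chi_{r(\boldsymbol\gamma)}(x).$$

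The array $c_{F,x}$ is the tensor product of the arrays of the trees of $F$. If the new root of $[F]$ has label $\alpha$, then

$$c_{[F]}(\alpha,\boldsymbol\gamma)=\mathbb E_x\,f(x)\,c_{F,x}(\boldsymbol\gamma)\,\chi_\alpha(x). \tag{5.4}$$

We write $\|b\|$ for the Euclidean norm of an array $b$. A *cut* divides the vertices into a row side and a column side, and so turns an array into a matrix. It *splits* a tree if that tree has vertices on both sides.

**Lemma 7.**

*i. $\|c_{F,x}\|^2=\nu^{\lambda(F)}\le1$. Suppose that $F$ is nonempty and that $L(\boldsymbol\gamma)$ is one of $\gamma_v$, $\gamma_v+\gamma_w$ with $v\ne w$, or $r(\boldsymbol\gamma)$. Then the sum of $c_F^2$ over the labelings with any prescribed value of $L$ is at most $\beta^2$.*

*ii. If a cut splits some tree of $F$, the matrix $c_{F,x}$ has operator norm at most $\beta$.*

*iii. Identify the vertices of two forests $F,F'$ through a bijection $\pi$, and put $\Gamma_\pi(x)=\sum_{\boldsymbol\gamma}c_{F,x}(\boldsymbol\gamma)c_{F',x}(\boldsymbol\gamma)$. Then $|\Gamma_\pi|\le1$. If $\pi$ is an isomorphism of rooted forests, then $\Gamma_\pi=\nu^{\lambda(F)}$. Otherwise $\|\Gamma_\pi\|_2\le\beta$.*

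**Proof.** (i) The label $\gamma_v$ is the sum of $\eta_w$ over the subtree rooted at $v$. We may therefore sum over the $\eta_v$ freely, and Parseval's identity gives the norm. Distinct vertices have distinct nonempty sets of leaves in their subtrees. So each listed $L$, written in terms of the $\eta_w$, involves a leaf. Prescribing $L$ determines the variable at that leaf from the others, and its factor in $c_F^2$ is at most $\beta^2$.

By Parseval and Cauchy–Schwarz, it follows that for each such $L$ and every array $b$,

$$\mathbb E_x\Big(\sum_{\boldsymbol\gamma}c_F(\boldsymbol\gamma)\,b(\boldsymbol\gamma)\,\chi_{L(\boldsymbol\gamma)}(x)\Big)^2\le\beta^2\|b\|^2. \tag{5.5}$$

(ii) We use induction on the number of vertices. Operator norms multiply under tensor products, and the dependence of a tree's array on $x$ only changes signs of rows or columns. It is therefore enough to bound $c_{[F]}$ for a split tree $[F]$. Assume that its root is on the row side. For a vector $b$ indexed by the columns, equation 5.4, Parseval, and $f^2=1$ give

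$$\|c_{[F]}b\|^2=\mathbb E_x\|c_{F,x}b\|^2.$$

If the cut splits a tree of $F$, apply the induction hypothesis. Otherwise the column side is a nonempty union $F'$ of trees of $F$, and $\|c_{F,x}b\|\le|\sum c_{F',x}b|$. Apply inequality 5.5 to $F'$ with $L=r$.

(iii) The first two assertions follow from part i. For the third, we again use induction. If the forests partition the vertices differently, the vertex set of a tree in one forest defines a cut that splits a tree of the other. Across this cut, one array has rank at most one and norm at most 1, while the other has operator norm at most $\beta$. Hence $|\Gamma_\pi|\le\beta$.

If the partitions agree, $\Gamma_\pi$ is a product over the trees of factors bounded by 1. We may then assume that $F$ and $F'$ are single trees. If their roots are different vertices $v$ and $w$, apply inequality 5.5 with $L=\gamma_v+\gamma_w$. If the roots coincide, equation 5.4 and Parseval give $\Gamma_\pi(x)=\mathbb E_y\Gamma_{\pi'}(y)$, where $\pi'$ is the bijection left after deleting the root. Since $\pi'$ is not an isomorphism, the induction hypothesis applies. ∎

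**5.3 A Product Rule.** For an array $b$ indexed by the labelings of $k$ vertices, put

$$J(b)=\sum_{\boldsymbol\gamma\text{ injective}}b(\boldsymbol\gamma)\prod_v\xi_{\gamma_v}.$$

Products over different sets of labels are orthonormal. Hence $\mathbb E_SJ(b)=0$ when $k\ge1$, and

$$\mathbb E_SJ(b)^2\le k!\,\|b\|^2. \tag{5.6}$$

Define $Y_F(x)=J(c_{F,x})$, with $Y_\emptyset=1$. If $F$ has at least two trees, let $U_F(x)$ be the sum defining $Y_{[F]}(x)$ with the factor $\xi$ of the root deleted from every term. Then

$$\Xi f_0=Y_\bullet,\qquad\Xi U_F=Y_{[F]}. \tag{5.7}$$

For trees $t$ and $t'$, let $\langle t,t'\rangle$ be $\nu^{\lambda(t)}$ times the number of isomorphisms from $t$ to $t'$.

Fix a bound $\ell$ on the number of vertices of all forests in use. The letter $A$ stands for a quantity at most $\exp(C\ell^2)$, where $C$ depends only on $\varepsilon$ and may change from line to line. Let

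$$\Delta(x)=\beta+\max_\pi|\Gamma_\pi(x)|,$$

where $\pi$ ranges over the bijections between such forests that are not isomorphisms. Up to renaming vertices, there are at most $\ell(\ell+1)^{2\ell}$ of these. Lemma 7 therefore gives

$$\Delta\le2,\qquad\mathbb E_x\Delta\le A\beta. \tag{5.8}$$

Write $X\approx X'$ if $\big(\mathbb E_S(X(x)-X'(x))^2\big)^{1/2}\le A\Delta(x)$ for every $x$.

**Lemma 8.** *If $F$ has at least two trees, then $U_F\approx fY_F$. For any tree $t$ and forest $F$,*

$$Y_tY_F\approx Y_{t\sqcup F}+\sum_{t'\text{ a tree of }F}\langle t,t'\rangle\,Y_{F\setminus t'}. \tag{5.9}$$

**Proof.** By equation 5.4, summing $c_{[F],x}(\alpha,\boldsymbol\gamma)$ over all $\alpha$ gives $f(x)c_{F,x}(\boldsymbol\gamma)$. The sum defining $U_F$ leaves out exactly the values $\alpha=\gamma_v$. Thus $fY_F-U_F=\sum_vJ(b_v)$, where $b_v(\boldsymbol\gamma)=c_{[F],x}(\gamma_v,\boldsymbol\gamma)$. Lemma 7(i) gives $\|b_v\|\le\beta$, and inequality 5.6 proves the first claim.

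For the second claim, expand $Y_tY_F$. Group the terms by the partial matching between the vertices of $t$ and those of $F$ that records which labels coincide. Apply equation 5.1 to each matched pair. Call the pair *contracted* if the summand 1 is chosen and *merged* if $\kappa\xi$ is chosen. This gives at most $A$ terms of the form $\kappa^iJ(b)$ with $i\le\ell$.

The array $b$ is formed by restricting each of $c_{t,x}$ and $c_{F,x}$ to injective labelings, multiplying them with matched labels identified, and summing over the contracted labels. For each fixed labeling $\mathbf a$ of the merged pairs, this operation is a matrix product. Applied to any two arrays $c,c'$, it therefore satisfies

$$\|b\|^2\le\sum_{\mathbf a}\|c^{\mathbf a}\|^2\|c'^{\,\mathbf a}\|^2\le\|c\|^2\|c'\|^2, \tag{5.10}$$

where the superscript fixes the merged labels. By lemma 7(i), restriction to injective labelings changes each array by at most $\ell\beta$ in norm. We may thus drop this restriction in forming $b$. Four cases remain.

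1. The matching is empty. The term is $Y_{t\sqcup F}$.
2. Some pair is merged. Then $\|c_{t,x}^{\mathbf a}\|\le\beta$ for every $\mathbf a$ by lemma 7(i), so $\|b\|\le\beta$ by inequality 5.10.
3. No pair is merged, and some tree has both contracted and uncontracted vertices. Then $\|b\|\le\beta$ by lemma 7(ii).
4. No pair is merged, and the matching is a bijection $\pi$ from $t$ onto a union $F'$ of trees of $F$. The term is $\Gamma_\pi Y_{F\setminus F'}$.

In case 4, the isomorphisms give the sum in equation 5.9, and all other bijections have $|\Gamma_\pi|\le\Delta$. Inequality 5.6 now bounds the errors. ∎

**5.4 Proof of Proposition 1.** For a formal linear combination $z$ of trees, let $z^k$ be its $k$th power, with disjoint union as the product. Extend $Y$, $U$, and $[\,\cdot\,]$ linearly and $\langle\cdot,\cdot\rangle$ bilinearly. Define

$$z_0=0,\qquad z_{j+1}=a_0\,\bullet+\sum_{k=2}^da_k[z_j^k].$$

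Each tree in $z_j$ has at most $d^j$ vertices. The absolute values of the coefficients of $z_j$ add up to at most $(1+\sum_k|a_k|)^{d^j}$.

An isomorphism between two trees consists of a matching of the subtrees at their roots, together with isomorphisms of the matched subtrees. Therefore

$$\langle z_{i+1},z_{j+1}\rangle=\Phi(\langle z_i,z_j\rangle),\qquad\Phi(s)=a_0^2\nu+\sum_{k=2}^dk!\,a_k^2s^k.$$

It follows that $\langle z_i,z_j\rangle=s_{\min(i,j)}$, where $s_0=0$ and $s_{j+1}=\Phi(s_j)$.

The function $\Phi$ is nonnegative, increasing, and convex on $[0,1]$, and $\Phi(1)\le\vartheta<1$. Hence the $s_j$ increase to a fixed point $s^*\le\vartheta$. By convexity, $\Phi'(s^*)\le(\vartheta-s^*)/(1-s^*)\le\vartheta$. For $\zeta=z_{j+1}-z_j$, we conclude that

$$0\le\langle\zeta,\zeta\rangle=s_{j+1}-s_j\le\vartheta^j. \tag{5.11}$$

Fix $j$ and take $\ell=4d^{j+1}$. Equation 5.9 gives the Hermite recurrence

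$$Y_zY_{z^k}\approx Y_{z^{k+1}}+k\langle z,z\rangle Y_{z^{k-1}}$$

for $z=z_j$ with $1\le k<d$, and for $z=\zeta$ with $1\le k<4$. By Cauchy–Schwarz, lemma 3, and inequality 5.6, the relation $\approx$ between polynomials of degree at most $\ell$ in the $\xi_\gamma$ is preserved by multiplication by $Y_z$. Using this a number of times that depends only on $d$, we obtain

$$Y_{z_j^k}\approx H_k(Y_{z_j};s_j)\quad(k\le d),\qquad Y_{\zeta^k}\approx H_k(Y_\zeta;\langle\zeta,\zeta\rangle)\quad(k\le4). \tag{5.12}$$

Now $y^4=H_4(y;s)+6sH_2(y;s)+3s^2$, and $\mathbb E_SY_F=0$ for nonempty $F$. Hence

$$\mathbb E_S\|Y_\zeta\|_4^4\le3\vartheta^{2j}+A\beta. \tag{5.13}$$

Set

$$u=a_0f_0+\sum_{k=2}^da_kU_{z_j^k},\qquad p=a_0(f-f_0)+u+\sigma\,\Xi u.$$

Equation 5.2 shows that $p\in V(S\cup K)$, and equation 5.7 shows that $\Xi u=Y_{z_{j+1}}$. By lemma 8, equation 5.12, and inequality 5.3, there is an error term $E\approx0$, of degree at most $\ell$ in the $\xi_\gamma$, such that

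$$fp=\sum_ka_kH_k(Y_{z_j};s_j)+\sigma fY_{z_{j+1}}+E\ \ge\ \mu-|Y_\zeta|-|E|.$$

Lemma 3 and the bounds 5.8 give $\mathbb E_S\|E\|_4^4\le A\beta$. With $p_S=p/\mu$, we therefore have

$$\mathbb E_S\|(1-fp_S)_+\|_4^4\le C\vartheta^{2j}+\exp(C\ell^2)\,\beta$$

for a constant $C$ depending only on $\varepsilon$. Choose the largest $j$ with $\exp(C\ell^2)\le\beta^{-1/2}$. Then $j=\frac{\log\log(1/\beta)}{2\log d}-O(1)$. For small $\beta$, this proves the proposition with any fixed positive $c<\log(1/\vartheta)/\log d$. ∎

## 6 Second Main Theorem: A Catalog of Polynomial Size

**Theorem 2.** *For every fixed $\rho>1/2$ and all sufficiently large $n$, $R(n,\rho)\le n^7$.*

We apply proposition 1 on the cosets of a subspace so small that all of its wirings can be listed. Working on small subcubes goes back to Oztop (2006) and Amano (2010). The remaining error is then removed by successive corrections, in the spirit of de Leeuw, Kahane, and Katznelson (1977).

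Two lemmas are needed. The first uses a sum of two independent samplers to control a quadratic test, an idea from Bogdanov and Viola (2010).

**Lemma 9.** *Let $1\le m\le n$ and $\beta=2^{-m/10}$. For every dichotomy $f$, there are $W_1,W_2\in\mathcal W_m$ and a set $K$ of at most $2^{m/2}$ monomials of $W=W_1+W_2$ with the following property. On all but a fraction $17\beta$ of the cosets $x+W$, every spectral coefficient of $y\mapsto f(x+y)$ outside $K$ has absolute value at most $\beta$.*

**Proof.** Let $K_0=\{\gamma:|\hat f(\gamma)|>2^{-m/4}\}$, and let $g=\sum_{\gamma\notin K_0}\hat f(\gamma)\chi_\gamma$. Parseval gives $|K_0|\le2^{m/2}$ and $\sum_{K_0}|\hat f(\gamma)|\le2^{m/4}$. Thus $\|g\|_\infty\le2\cdot2^{m/4}$ and $\|g\|_4^4\le4\cdot2^{m/2}$. Put

$$\Lambda(a,b)=\mathbb E_x\,g(x)g(x+a)g(x+b)g(x+a+b).$$

Its mean over all $a$ and $b$ is $\sum_\gamma\hat g(\gamma)^4\le2^{-m/2}$.

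Fix $a$ and let $h(x)=g(x)g(x+a)$. The mean of $\Lambda(a,b)$ over $b$ in a subspace $W'$ is $\|h_{W'}\|_2^2$, and its mean over all $b$ is $(\mathbb E_xh)^2$. By lemma 4, drawing $b$ from a random member of $\mathcal W_m$ instead of the whole space raises the mean by at most $2^{1-m}\|g\|_4^4\le8\cdot2^{-m/2}$. The same holds with $a$ and $b$ exchanged. So some $W_1,W_2\in\mathcal W_m$ satisfy

$$\mathbb E_{a\in W_1,\,b\in W_2}\Lambda(a,b)\le17\cdot2^{-m/2}=17\beta^5. \tag{6.1}$$

Let $B_x$ be the matrix with entries $2^{-m}g(x+a+b)$, where $a\in W_1$ and $b\in W_2$. For a monomial $\chi$ of $W$, the corresponding coefficient of $y\mapsto g(x+y)$ equals $\mathbb E_{a,b}\,g(x+a+b)\chi(a)\chi(b)$. Its absolute value is at most the operator norm of $B_x$. The fourth power of that norm is at most $\operatorname{tr}\big((B_xB_x^T)^2\big)$, whose mean over $x$ is the left side of inequality 6.1. By Markov's inequality, a coefficient exceeds $\beta$ in absolute value on at most a fraction $17\beta$ of the cosets.

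Let $K$ consist of the restrictions to $W$ of the monomials in $K_0$. On every coset, $f$ and $g$ have the same coefficients outside $K$. ∎

**Lemma 10.** *Fix $0<\varepsilon<1$, and let $m\le n$ be sufficiently large in terms of $\varepsilon$. There is a family $\mathcal R_m$ of at most $3n2^m$ wirings, each of fan-in at most $\varepsilon2^n$, with the following property. Every function $g$ with $\|g\|_4\le1$ and $\|g\|_2^2\le m^{-3/2}$ can be written as $g=p+e+g'$, where $p\in V(S)$ for some $S\in\mathcal R_m$ and*

$$\|e\|_\infty\le\tfrac15,\qquad|g'|\le|g|\text{ pointwise},\qquad\|g'\|_2^2\le4m^{3/2}2^{-m}.$$

*For $m=n$, a single wiring suffices, and one can take $g'=0$.*

**Proof.** Apply lemma 2 in dimension $m$. For large $m$, its constant is at most $m^{3/4}/10$. By duality, every function $v$ on $\mathbb F_2^m$ satisfies

$$\min_{p\in V(I^c)}\|v-p\|_\infty=\max_{q\in V(I),\ \|q\|_1\le1}\mathbb E_x\,vq\le\frac{m^{3/4}}{10}\|v\|_2. \tag{6.2}$$

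This settles the case $m=n$. In general, identify each $W\in\mathcal W_m$ with $\mathbb F_2^m$, and put the lift of $I^c$ into $\mathcal R_m$.

Let $h=g^2$ and $\theta=m^{-3/2}$. By lemma 4, some $W\in\mathcal W_m$ has $\|h_W-\mathbb E_xh\|_2^2\le2^{1-m}$. On each coset where $h_W\le2\theta$, use inequality 6.2 to write $g=p+e$ with $|e|\le1/5$, and set $g'=0$.

On the other cosets, set $p=e=0$ and $g'=g$. There $h_W>2\theta\ge2\mathbb E_xh$, so

$$h_W\le\frac{h_W^2}{2\theta}\le\frac2\theta\,(h_W-\mathbb E_xh)^2.$$

Averaging gives $\|g'\|_2^2\le4m^{3/2}2^{-m}$. ∎

**Proof of Theorem 2.** Choose $0<\varepsilon\le1/4$ with $\frac12+7\varepsilon\le\rho$.

*The catalog.* Let $m=\lfloor\frac14\log\log n\rfloor$. Let $\mathcal A$ consist of all lifts of fan-in at most $(\frac12+3\varepsilon)2^n$ from the subspaces $W_1+W_2$ with $W_1,W_2\in\mathcal W_m$. Each such subspace has at most $4^m$ monomials, so

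$$|\mathcal A|\le(3n2^m)^2\,2^{4^m}=n^{2+o(1)}.$$

Put $m_4=n$ and $m_i=\lceil1.6\log m_{i+1}\rceil$ for $i=3,2,1$. The catalog consists of all unions $S_0\cup S_1\cup\dots\cup S_4$ with $S_0\in\mathcal A$ and $S_i\in\mathcal R_{m_i}$ for $i\ge1$. Each union has fan-in at most $(\frac12+7\varepsilon)2^n$. For large $n$, their number is at most

$$n^{2+o(1)}\cdot n^{1+o(1)}\cdot n^{1+o(1)}\cdot O(n^{2.6})\cdot1\le n^7 .$$

*An approximate solution.* Given $f$, take $W$, $K$, and $\beta$ from lemma 9. Let $S$ contain each monomial of $W$ independently with probability $\frac12+\varepsilon$. Define $p_0$ to be zero on the exceptional cosets. On every other coset, define it by proposition 1, always with the same $S$. Then $p_0$ lies in the span of the lift of $S\cup K$, and

$$\mathbb E_S\|(1-fp_0)_+\|_4^4\le17\beta+(m/10)^{-c}.$$

With probability at least $1/2$, the quantity under the expectation is at most twice this bound. Since $|W|\ge2^m\to\infty$, we also have $|S\cup K|\le(\frac12+3\varepsilon)|W|$ with probability tending to 1. Fix an $S$ with both properties. Then $p_0\in V(S_0)$ for some $S_0\in\mathcal A$.

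Put $g_0=f\cdot(1-fp_0)_+$, so that $f(p_0+g_0)\ge1$. The norm $\|g_0\|_4$ is at most a fixed negative power of $\log\log n$, whereas $m_1=O(\log\log\log n)$. For large $n$, therefore, $\|g_0\|_4\le1$ and $\|g_0\|_2^2\le m_1^{-3/2}$.

*Four corrections.* Apply lemma 10 with $m_1,\dots,m_4$ in turn, writing $g_{i-1}=p_i+e_i+g_i$. Its hypotheses persist because $|g_i|\le|g_0|$ and, for large $n$ and $i\le3$,

$$4m_i^{3/2}2^{-m_i}\le4m_i^{3/2}m_{i+1}^{-1.6}\le m_{i+1}^{-3/2}.$$

The last step gives $g_4=0$. The polynomial $p=p_0+\dots+p_4$ uses a wiring from the catalog, and

$$fp=f(p_0+g_0)-f(e_1+\dots+e_4)\ge1-\tfrac45>0.$$

So this wiring solves $f$. ∎

**Corollary 1.** *For fixed $1/2<\rho<1$, $\log R(n,\rho)=\Theta(\log n)$.*

**Remark.** Ignoring the size of the catalog in theorem 2 gives $\Pi(n)\le(\frac12+o(1))2^n$ as a by-product.

## 7 Some Results on Other Ranges of Fan-In

The condition $\rho>1/2$ in theorem 2 cannot be replaced by $\rho>\rho_0$ for any $\rho_0<1/2$. This is a direct consequence of Cover's (1965) theorem.

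**Proposition 2.** *For $0<\varepsilon<1/2$, $R(n,\frac12-\varepsilon)\ge\exp\big(2\varepsilon^2(2^n-1)\big)$.*

**Proof.** A wiring of fan-in $s$ solves at most $2\sum_{i<s}\binom{2^n-1}{i}$ dichotomies. For $s\le(\frac12-\varepsilon)2^n$, Hoeffding's inequality bounds this by a fraction $\exp(-2\varepsilon^2(2^n-1))$ of all dichotomies. ∎

At the other extreme, theorem 1 shows that a catalog of bounded size cannot omit $2^{n-o(n)}$ monomials from each member. This conclusion is best possible. The lower bound of theorem 1 is also tight up to logarithmic factors when the omitted fraction is $n^{-2}$.

**Proposition 3.**

*i. For every $0<\eta<1$, there is an $M$ such that for all large $n$, some catalog of $M$ wirings omits at least $2^{(1-\eta)n}$ monomials from each member.*

*ii. $\Omega(n/\log n)\le R(n,1-n^{-2})\le O(n\log^5n)$.*

**Proof.** Suppose that $\|q\|_2\le D\|q\|_1$ on $V(I)$, and let $T_1,\dots,T_M$ be disjoint subsets of $I$ with $M>D^2$. We claim that their complements form a catalog. Otherwise lemma 1 gives a dichotomy $f$ and nonzero $q_i\in V(T_i)$ with $fq_i\ge0$. For $i\ne j$, the product $q_iq_j$ is nonnegative and has mean zero, so the $q_i$ have disjoint supports. By Cauchy–Schwarz, each support occupies at least a fraction $D^{-2}$ of the cube. This contradicts $M>D^2$.

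For part i, choose $p>2$ with $2/p=1-\eta/2$. Bourgain (1989) proved that any $N$ orthonormal functions bounded by 1 include at least $N^{2/p}$ functions on whose span $\|q\|_p\le C_p\|q\|_2$. Hölder's inequality then gives a constant $D$ depending only on $\eta$. Divide the selected monomials into $\lfloor D^2\rfloor+1$ nearly equal parts.

For the upper bound in part ii, do the same with the set from lemma 2 for $\varepsilon=1/2$, which has $D^2=O(n\log^5n)$. The lower bound follows from theorem 1. ∎

## 8 Conclusion

A higher-order neuron that omits a constant fraction of the monomials cannot learn every dichotomy with a bounded number of wirings. The number must grow at least linearly in $n$. For any fixed ratio above one-half and large $n$, however, $n^7$ wirings are enough, so the wiring can be named with $O(\log n)$ bits although the dichotomy itself takes $2^n$ bits to describe. At fixed ratios below one-half, naming the wiring requires a constant fraction of those $2^n$ bits.

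The exponent of $n$ in $R(n,\rho)$ is determined here only to lie between 1 and 7, and the case $\rho=1/2$ remains open. The catalog of theorem 2 rests on probabilistic choices and requires very large $n$. An explicit polynomial catalog at the ratio $3/4$, valid in all dimensions $n>1$ as Oztop's theorem is, would be of interest.
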